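# The Price of Priority in Multiple-play Stochastic Bandits with Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the feedback can be weakened in the multiple-play bandit with prioritized capacity sharing of Xie et al. (2026). The model has $M$ arms with random capacities and $K$ plays whose weights take at most $Q$ values. When capacities are revealed, the known regret bound has leading term $\tilde O(K\sqrt{MT})$ for every $Q$. We prove that this guarantee is unattainable once capacities are hidden and rewards are summed. We assume weights and mean rewards at most one, 1-subgaussian rewards and $K\ge80$, and we allow infinite movement costs, as the original model does.

If only the total reward is observed, then for $3\le M\le K$ and $T\ge M^2Q^6$ the minimax regret is $\tilde\Theta(K\min\{MQ,K\}\sqrt T)$. If the total of each arm is observed, two arms already force regret $\Omega(Q\sqrt{KT})$ for $T\ge Q^6$. The second bound is tight up to logarithmic factors when $Q=K$, $M$ is fixed and the reward distributions are known, and the rate is then $K^{3/2}\sqrt T$. The matching algorithms are not computationally efficient.

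## 1 Introduction

In a multiple-play bandit, a learner distributes several plays over unknown arms in each round (Anantharam et al. 1987). Xie et al. (2026) introduced a version for servers with limited capacity, called MSB-PRS. Each of $M$ arms draws a random capacity, each of $K$ plays has a known weight, and an overloaded arm serves its heaviest plays first. Their learner sees the reward of every play and the capacity of every arm in use. In our normalization, their regret bound is $O(K\sqrt{MT\ln KT}+MK^2)$. The number of distinct weights plays no part in it.

That feedback is generous, since a single play reveals how many plays its arm could have served. A customer of an inference service or an edge provider may see only one revenue figure per server, or one figure for the whole system. This paper shows that the guarantee does not extend to such feedback, and that priorities are an obstacle. With equal weights, the expected reward of an arm is one value of an unknown concave function. With $Q$ priority levels it is a weighted sum of $Q$ such values, and the learner has to separate them.

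### 1.1 Contributions

**Fundamental learning limits.** When only the total reward is observed, we prove a lower bound of $\Omega(K\min\{MQ,K\}\sqrt T)$ for $3\le M\le K$ and $T\ge M^2Q^6$. Theorem 1 also covers $M>K$ and shorter horizons. When the total of each arm is observed, we prove a lower bound of $\Omega(Q\sqrt{KT})$ for $M\ge2$ and $T\ge Q^6$ (Theorem 2). Both bounds come from one construction, which hides a binary decision for each priority level inside a single capacity distribution.

**Learning algorithms.** **(1) Total feedback.** Theorem 5 matches the first bound up to logarithmic factors, with both capacities and rewards unknown. **(2) Per-arm feedback.** Theorem 7 gives regret $\tilde O(K^{3/2}\sqrt{MT})$ when the reward distributions are known. This matches the second bound for $Q=K$ and fixed $M$.

For fixed $M\ge3$, $K\ge80$ and $T\ge M^2K^6$, the rates are as follows.

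| Feedback | $Q=1$ | $Q=K$ |
|---|---|---|
| Capacities revealed (Xie et al.) | $\tilde O(K\sqrt T)$ | $\tilde O(K\sqrt T)$ |
| Total of each arm | $\tilde O(K\sqrt T)$ | $\tilde\Theta(K^{3/2}\sqrt T)$, reward distributions known |
| One total | $\tilde\Theta(K\sqrt T)$ | $\tilde\Theta(K^2\sqrt T)$ |

## 2 Related Work

Chen and Xie (2022) studied homogeneous plays with observed random capacities. Xie et al. (2026) added priorities. Wang et al. (2022) studied hidden capacities with per-arm totals, which is the closest feedback model to ours. Their capacities are deterministic, their plays are homogeneous, and their regret bounds are instance dependent.

The expected reward in MSB-PRS is linear in $MK$ unknown slot values, and there are at most $M^K$ actions. Linear bandit algorithms (Lattimore et al. 2020) therefore give regret $\tilde O(K^2\sqrt{MT})$ under either aggregate feedback. Cohen et al. (2017) and Ito et al. (2019) proved matching lower bounds for general combinatorial bandits. Their multitask construction needs separate arms for each decision, so it says nothing about many priority levels on a few arms. We adapt it only for the case $M>K+1$.

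Other general tools exploit concavity. Oki and Sakaue (2024) obtained $T^{2/3}$ regret for maximizing M♮-concave functions from noisy values. For bandit convex optimization, the bound of Bakhtiari et al. (2026) grows as the $3/2$ power of the dimension, which here is $MQ$. Theorem 5 is at most linear in $MQ$.

We borrow several ideas. The hypercube testing argument is standard for linear bandits (Dani et al. 2008). Playing a random point between a center and a candidate comes from the kernel method of Bubeck et al. (2017). Our rounding step is the flow rounding used by Budish et al. (2013). The confidence sets in Section 5.2 are those of Abbasi-Yadkori et al. (2011).

## 3 MSB-PRS with Aggregate Feedback

### 3.1 Model Setting

We write $[n]=\{1,\dots,n\}$ and $\ell=\ln(2MKT)$. The symbols $c$ and $C$ denote positive universal constants that may change between lines. The notation $\tilde O$, $\tilde\Theta$ hides powers of $\ell$.

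**Arm model.** In each round, arm $m\in[M]$ draws a capacity $D_m\in[K]$. Each unit of capacity draws a 1-subgaussian reward from the reward distribution of the arm, whose mean is $\mu_m\in(0,1]$. All draws are independent. Write $P_{m,j}=\mathbb P[D_m\ge j]$. We also consider the *shared-draw variant*, in which all units of an arm receive the same reward in a round, as in Wang et al. (2022).

**Play and priority model.** Play $k\in[K]$ has a known weight $\alpha_k\in(0,1]$ and known costs $c_{k,m}\in[0,\infty]$, at least one of them finite. The weights take at most $Q\le K$ values. A play with exactly one finite cost is *pinned* to that arm.

A profile $a\in[M]^K$ assigns the plays to arms. Arm $m$ serves up to $D_m$ of its plays, heaviest first. A served play earns its weight times the reward of its unit.

Given a profile and an arm, let $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ be the weights on that arm, padded with zeros. Put
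$$g(d)=\sum_{j\le d}\alpha_{(j)},\qquad v(d)=\sum_{j\le d}\alpha_{(j)}^2 .$$

**Feedback.** Let $Y_m$ be the sum earned on arm $m$. Under *per-arm feedback* the learner observes $(Y_1,\dots,Y_M)$. Under *total feedback* it observes only $\sum_mY_m$. Capacities are never revealed.

### 3.2 Problem Formulation

Let $\beta_1>\beta_2>\cdots$ be the distinct weights, followed by $0$, and let $w_q=\beta_q-\beta_{q+1}$. Let $n_{m,q}(a)$ count the plays on arm $m$ with weight at least $\beta_q$. Then $g(d)=\sum_qw_q\min\{d,n_{m,q}\}$, so the expected utility is
$$U(a)=\sum_{m,q}w_qF_m(n_{m,q}(a))-\sum_kc_{k,a_k},\qquad F_m(n)=\mu_m\,\mathbb E\min\{D_m,n\}. \tag{1}$$
Each $F_m$ is nondecreasing, concave, 1-Lipschitz, and linear between consecutive integers.

With $U^*=\max_aU(a)$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\bigl(U^*-U(a^{(t)})\bigr).$$
Minimax statements refer to the worst instance with the given $M$, $K$ and $Q$. The learner knows $T$. Define
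$$\Lambda=\begin{cases}\min\{MQ,K\},&M\le K,\\ \sqrt{KM},&M>K.\end{cases}$$

## 4 Fundamental Learning Limits

**Theorem 1.** *Let $M\ge3$ and $K\ge80$. Under total feedback, every learner has an instance with rewards in $[0,1]$ on which*
$$\mathrm{Reg}_T\ge cK\min\bigl\{\Lambda\sqrt T,\ (MT)^{2/3},\ T\bigr\}.$$
*In particular, $\mathrm{Reg}_T\ge cK\Lambda\sqrt T$ when $T\ge M^2Q^6$. For $M\le K$, the bound holds even if the reward distributions are known.*

The proof divides the slots of an arm into blocks, one for each priority level. The costs make the learner nearly indifferent about where each level ends within its block. A small perturbation of the capacity distribution then selects one of two endpoints.

The two perturbations differ by a third-order finite difference, so their effect on the feedback largely cancels. What survives is of the same order as the loss from a wrong decision. Meanwhile, the random capacity of another arm supplies smooth noise of scale $K$. Each decision therefore costs regret of order $K\sqrt T$.

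**Theorem 2.** *Let $M\ge2$ and $K\ge24$. Under per-arm feedback, every learner has an instance on which*
$$\mathrm{Reg}_T\ge c\sqrt K\min\bigl\{Q\sqrt T,\ T^{2/3}\bigr\}.$$
*In the shared-draw variant, the factor $\sqrt K$ can be replaced by $K$. Both bounds hold even if the reward distributions are known.*

Here the same decisions are hidden by the reward noise of the arm that contains them. For $M=2$, $Q=K$ and $T=K^6$, the first bound exceeds the guarantee of Xie et al. by a factor of order $\sqrt{K/\ln K}$. Thus even separate totals for two arms cannot replace the revealed capacities.

## 5 Learning Algorithms

Both algorithms first subtract $\min_mc_{k,m}$ from the costs of play $k$. They then forbid every pair $(k,m)$ whose remaining cost exceeds 1. No optimal profile uses such a pair: by (1), moving the play to its cheapest arm loses at most 1 in expected reward. All allowed profiles satisfy $|U(a)|\le K$.

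### 5.1 Learning from the Total Reward

**From fractional assignments to profiles.** A fractional assignment $x$ splits each play over its allowed arms. The counts and costs in (1) are linear in $x$, so (1) extends $U$ to a concave function of $x$.

**Lemma 3.** *For every fractional assignment $x$ there is a random allowed profile $A$, whose distribution depends only on $x$, such that $\mathbb E\,U(A)=U(x)$.*

**Smoothed actions.** Let $\mathcal B$ contain one cheapest allowed profile for each attainable count vector $(n_{m,q})$. It contains an optimal profile, and
$$\ln|\mathcal B|\le\min\{K\ln M,\ MQ\ln(K+1)\}.$$

Put $r=\lceil\log_2(2MT)\rceil$ and $\theta=\exp(-\xi_1-\dots-\xi_r)$, where the $\xi_i$ are independent and uniform on $[0,1/(4r)]$. Then $3/4\le\theta\le1$.

Fix an allowed profile $a^0$, called the center. To *try* $a\in\mathcal B$, draw $\theta$ and play the rounding of $(1-\theta)a^0+\theta a$ given by Lemma 3. The expected utility of this trial is
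$$V(a)=\mathbb E_\theta\,U\bigl((1-\theta)a^0+\theta a\bigr).$$

**Lemma 4.** *For every center there are known features $\phi(a)\in\mathbb R^p$, with $p\le C\min\{MQ,K+M\}\,\ell^2$, and an unknown vector $\lambda$ such that $|V(a)-\langle\phi(a),\lambda\rangle|\le K/T$ for all $a\in\mathcal B$.*

**Algorithm 1.** Start with any allowed center. In phase $i=1,2,\dots$:

1. Run phased elimination (Lattimore et al. 2020) on $\mathcal B$ with features $\phi$ for $2^{i-1}$ rounds. Try each action that it requests, and report the observed total minus the realized cost, divided by $2K$.
2. Choose a round of the phase uniformly at random. The profile played in that round becomes the next center.

**Theorem 5.** *Under total feedback, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le CK\Lambda\sqrt T\,\ell^{3/2}.$$
*The same bound holds in the shared-draw variant.*

The smoothing costs at most a quarter of the gap of the current center. Since the phases only double in length, this cost can be absorbed into the regret of the preceding phase.

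### 5.2 Learning from Per-arm Totals

In this subsection the reward distributions are known and the units draw independent rewards.

**Slicing an arm total.** Let $h=4\sqrt{K\ell}$. Let $\tilde Y_m$ be $Y_m$ clipped to the interval $[\mu_mg(D_m)-h,\ \mu_mg(D_m)+h]$. The learner cannot compute $\tilde Y_m$, but it equals $Y_m$ with high probability.

For $i=0,\dots,\lceil K/h\rceil+1$, define
$$\chi_i(y)=\min\{1,\ \max\{0,\ y/h+1-i\}\}.$$
Then $\tilde Y_m=h\sum_i\chi_i(\tilde Y_m)-h$.

**Lemma 6.** *Fix a profile and an arm $m$ with $N$ plays. There are intervals $J_i\subseteq[N]$, possibly empty, such that each slot lies in at most four of them and*
$$\mathbb E\,\chi_i(\tilde Y_m)=\psi_i+\sum_{j\in J_i}x_{i,j}P_{m,j}.$$
*The intervals and the numbers $\psi_i\in[0,1]$ and $x_{i,j}\in[-1,1]$ depend only on the profile and the reward distribution.*

**Windows.** A *window* is a set $W=\{s2^l+1,\dots,(s+2)2^l\}$, where $s$ and $l$ are integers with $0\le l\le\lceil\log_2K\rceil$ and $0\le s<K/2^l$.

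Assign each nonempty $J_i$ to a window that contains it and satisfies $2^{l-1}<|J_i|\le2^l$. Then $|W|<4|J_i|$. The intervals inside $W$ have total size at most $4|W|$, so fewer than 16 are assigned to it.

For each arm, keep 16 ridge regressions per window, each estimating $(P_{m,j})_{j\in W}$. Give the slices assigned to a window distinct regressions, by a fixed rule.

**Algorithm 2.** In each round:

1. For each allowed profile, give each slice the index
$$\min\bigl\{1,\ \psi_i+\langle x_i,\hat P\rangle+\rho_W\|x_i\|_{\Sigma^{-1}}\bigr\}.$$
Here $\hat P$ is the estimate of its regression, $\Sigma$ is the identity plus the sum of the past outer products $xx^\top$, and $\rho_W=C\sqrt{|W|\ell}$. A slice with empty $J_i$ has index $\psi_i$.
2. Play a profile maximizing $h$ times the sum of its indices, minus its cost.
3. Update each regression used, with features $x_i$ and response $\chi_i(Y_m)-\psi_i$.

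**Theorem 7.** *Under per-arm feedback, with independent unit rewards whose distributions are known, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le CK^{3/2}\sqrt{MT}\,\ell^2 .$$

An arm total fluctuates on scale $K$, but each slice contributes fluctuations of size at most $h$. Each slice also depends on only one interval of slots. Together these facts save a factor $\sqrt K$ over treating the total as one linear bandit observation.

**Discussion on tightness.** For $M\ge3$ and $K\ge80$, Theorems 1 and 5, with the trivial bound $2KT$, determine the minimax regret under total feedback up to logarithmic factors, except possibly when $M^2<T<M^2Q^6$. We do not know whether the term $(MT)^{2/3}$ is tight in that range.

For per-arm feedback and fixed $M\ge2$, the bounds match in two cases:

- With independent units, known reward distributions, $Q=K$ and $T\ge K^6$, the rate is $\tilde\Theta(K^{3/2}\sqrt T)$.
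- In the shared-draw variant with $T\ge Q^6$, the rate is $\tilde\Theta(KQ\sqrt T)$, whether or not the reward distributions are known.

With independent units, we have not determined the per-arm rate for intermediate $Q$, growing $M$, or unknown reward distributions.

## 6 Conclusion

The known guarantee for MSB-PRS is independent of the number of priority levels, and this independence does not survive aggregate feedback. For $3\le M\le K$ and long horizons, the regret under total feedback grows linearly in $Q$ until $MQ$ reaches $K$. Per-arm totals can reduce this price but do not remove it. Both of our algorithms enumerate profiles, and attaining their rates in polynomial time remains open.

## Appendix

### A.1 Proof of Lemma 3

Form a network with one unit of supply at each play. If play $k$ has weight $\beta_q$, send flow $x_{k,m}$ from it to a node $(m,q)$. Send flow $n_{m,q}(x)$ from $(m,q)$ to $(m,q+1)$, ending in a common sink after the last level.

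Constrain each arc to lie between the floor and the ceiling of its present flow. The resulting flow polytope has integral vertices. Hence the present flow is the mean of a random integral flow, which defines a profile $A$.

The expected cost of $A$ equals the cost of $x$. Each $n_{m,q}(A)$ has mean $n_{m,q}(x)$ and lies in an interval on which $F_m$ is linear. The claim follows from (1). ∎

### A.2 Proof of Lemma 4

Write $u_{m,q}=n_{m,q}(a)-n_{m,q}(a^0)$, an integer in $[-K,K]$. Up to a known cost term,
$$V(a)=\sum_{m,q}w_q\,\mathbb E_\theta F_m\bigl(n_{m,q}(a^0)+\theta u_{m,q}\bigr).$$
An arm with $N$ plays under $a^0$ has at most $\min\{Q,N+1\}$ distinct counts. So there are at most $\min\{MQ,K+M\}$ distinct pairs $(m,j)$ with $j=n_{m,q}(a^0)$.

Fix such a pair and a sign. Extend $F_m$ by constants outside $[0,K]$, and put
$$f(s)=F_m(j\pm e^s),\qquad \bar f(s)=\mathbb Ef(s-\xi_1-\dots-\xi_r).$$
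For $u\ne0$ of that sign, $\mathbb E_\theta F_m(j+\theta u)=\bar f(\ln|u|)$.

The function $f$ is continuous and bounded by $K$, and $\bar f$ is its convolution with $r$ uniform densities of width $1/(4r)$. Therefore $\bar f^{(r)}$ is $(4r)^r$ times an $r$-th finite difference of $f$. This gives $|\bar f^{(r)}|\le(8r)^rK$.

Cover $[0,\ln K]$ by $O(\ell)$ intervals of length $1/24$. On each, the Taylor polynomial of degree $r-1$ about the midpoint has error at most
$$K\,\frac{(8r/48)^r}{r!}\le K(e/6)^r\le K2^{-r}.$$

Let $\lambda$ list all these Taylor coefficients, the values $F_m(j)$ needed for $u=0$, and a coordinate equal to 1 for the cost term. There are $O(\ell^2)$ coordinates per pair, and their multipliers in $V(a)$ are known. Since $\sum_qw_q\le1$, the total error is at most $MK2^{-r}\le K/T$. ∎

### A.3 Proof of Lemma 6

For $0\le d\le N$, let $\psi_i(d)$ be the mean of $\chi_i(\tilde Y_m)$ when exactly $d$ plays are served. Summation by parts gives
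$$\mathbb E\chi_i(\tilde Y_m)=\psi_i(0)+\sum_{j\le N}\bigl(\psi_i(j)-\psi_i(j-1)\bigr)P_{m,j}.$$

Because of the clipping, $\psi_i(d)=0$ if $\mu_mg(d)\le(i-2)h$, and $\psi_i(d)=1$ if $\mu_mg(d)\ge(i+1)h$. So the increment vanishes outside
$$J_i=\{j\in[N]:\ \mu_mg(j)>(i-2)h,\ \ \mu_mg(j-1)<(i+1)h\}.$$
This set is an interval because $g$ is monotone.

Finally, $\mu_m(g(j)-g(j-1))\le1\le h$. The indices $i$ with $j\in J_i$ therefore lie in an open interval of length at most 4, which contains at most four integers. ∎

### A.4 The Construction for Theorems 1 and 2

Fix integers $G,b,S\ge1$ and $H\ge0$ with
$$4Gb\le S,\qquad G^2b^6\le T.$$
Put $L=\lfloor S/(4Gb)\rfloor$, so that $4GbL\le S\le8GbL$. The weights are $\beta_q=(b+1-q)/b$ for $q\in[b]$, and thus $w_q=1/b$.

**Plays.** There are $G$ *test arms*, each with mean reward $\mu$, and an *outside arm*. Each test arm has its own plays:

- $H$ pinned plays of weight 1 and cost 0.
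- For each $q\in[b]$, $2L$ pinned plays and $2L$ *free* plays, all of weight $\beta_q$.

A free play may use its test arm, or the outside arm at cost 0. The outside arm will have enough pinned plays of weight 1 to exhaust its capacity, so free plays never change its total. All other pairs have infinite cost.

On one test arm, write $n_q$ for $n_{m,q}$ and set $n_0=H$. The feasible counts are exactly those with
$$2L\le n_q-n_{q-1}\le4L\qquad(q\in[b]). \tag{2}$$

**Capacities.** Let $z_q=H+(3q+1)L$ for $0\le q\le b$, and let $\delta_z$ be the unit mass at $z$. Define
$$p^0=\tfrac14\delta_{z_0}+\tfrac14\delta_{z_b}+\frac1{2(b+1)}\sum_{q=0}^b\delta_{z_q}.$$
For $q\in[b]$ and $z=z_{q-1}$, define
$$\nu_{q,1}=-2\delta_z+3\delta_{z+L}-\delta_{z+3L},\qquad \nu_{q,2}=-\delta_z+3\delta_{z+2L}-2\delta_{z+3L}.$$

Each test arm has a hidden vector $\omega\in\{1,2\}^b$ and capacity distribution
$$p^\omega=p^0+\varepsilon\sum_q\nu_{q,\omega_q}.$$
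We will take $\varepsilon\le1/(16b)$. Each $z_q$ then loses mass at most $4\varepsilon\le1/(2(b+1))$. So $p^\omega$ is a probability distribution with mass at least $1/4$ at both $z_0$ and $z_b$.

**Costs.** Let $\pi_q$ be the probability that $D\ge z_q$ under $p^0$. Each of the $4L$ plays of level $q$ costs $(\mu/b)\sum_{i\ge q}\pi_i$ on its test arm. These costs do not depend on $\omega$.

**Smoothness condition.** For a feasible profile and a test arm, put $\zeta(d)=(g(d),v(d))/S$. Suppose that, given the capacities of the other test arms, the feedback is equivalent to a scalar $y$ whose density given $D=d$ is $\kappa(y;\zeta(d))$.

Let $\Psi(y)$ bound the norms of the gradient and Hessian of $\kappa(y;\cdot)$ on the convex hull of $\{\zeta(d):z_0\le d\le z_b\}$. With the convention $0/0=0$, we require
$$\int\frac{\Psi(y)^2}{\kappa(y;\zeta(z_0))+\kappa(y;\zeta(z_b))}\,dy\le C_0 \tag{3}$$
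for every feasible profile and test arm, where $C_0$ is a universal constant.

**Lemma 8.** *If (3) holds, there is a choice of $\varepsilon$ such that every learner has $\mathrm{Reg}_T\ge c\,\mu GbS\sqrt T$ for some choice of the hidden vectors.*

*Proof.* **Step I: the loss from a wrong decision.** Let $f_\omega(n)=\mathbb E\min\{D,n\}$ under $p^\omega$. The cost on a test arm is $(\mu/b)\sum_q\pi_q(n_q-H)$. By (1), its utility is a constant plus
$$\frac\mu b\sum_q\bigl(f_\omega(n_q)-\pi_qn_q\bigr).$$

Each $\nu_{q,i}$ has zero mass and zero first moment, so it changes $f_\omega$ only on the block $[z_{q-1},z_q]$. On this block the unperturbed function has slope $\pi_q$. Writing $n=z_{q-1}+x$ with $0\le x\le3L$, we find that $f_\omega(n)-\pi_qn$ is a constant plus
$$\varepsilon\min\{2x,\ 3L-x\}\quad\text{if }\omega_q=1,\qquad\varepsilon\min\{x,\ 6L-2x\}\quad\text{if }\omega_q=2.$$

By concavity, its global maximum is at $n_q^*=z_{q-1}+\omega_qL$. The vector $(n_q^*)$ satisfies (2), so all these maxima are attained simultaneously.

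Say that a profile *guesses* $\omega_q=1$ if $n_q\le z_{q-1}+3L/2$, and $\omega_q=2$ otherwise. Both displayed functions equal $2\varepsilon L$ at their peak and $3\varepsilon L/2$ at the midpoint. By concavity, each wrong guess loses at least $\mu\varepsilon L/(2b)$. These losses add over levels and test arms.

**Step II: the information about one decision.** The slopes of $g$ and $v$ lie in $[0,1]$ and change only at $n_1,\dots,n_b$. Each change has size at most $1/b$ for $g$ and $2/b$ for $v$. By (2), an open interval of length $2L$ contains at most one of these points. Hence
$$\|\zeta(d\pm L)-\zeta(d)\|^2\le\frac{2L^2}{S^2},\qquad\|\zeta(d+L)-2\zeta(d)+\zeta(d-L)\|\le\frac{3L}{bS}.$$

Put $k(d)=\kappa(y;\zeta(d))$. For $z_0+L\le d\le z_b-L$, Taylor's formula and $L/S\le1/(4b)$ give
$$|k(d+L)-2k(d)+k(d-L)|\le\Psi(y)\Bigl(\frac{3L}{bS}+\frac{2L^2}{S^2}\Bigr)\le\frac{4L}{bS}\Psi(y).$$

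Changing one coordinate $\omega_q$ changes the capacity distribution by
$$\pm\varepsilon\bigl(\delta_{z+3L}-3\delta_{z+2L}+3\delta_{z+L}-\delta_z\bigr),\qquad z=z_{q-1}.$$
This is the difference of two second differences. So the conditional density of the feedback changes by at most $8\varepsilon L\Psi(y)/(bS)$.

Both densities are at least $(k(z_0)+k(z_b))/4$. Bounding the KL divergence by the $\chi^2$ divergence and using (3), we get
$$\mathrm{KL}\le256\,C_0\Bigl(\frac{\varepsilon L}{bS}\Bigr)^2 .$$
This holds for every feasible profile. By convexity of the divergence, it also holds after averaging over the other capacities.

**Step III: averaging.** Take $\varepsilon=c_0bS/(L\sqrt T)$, where $c_0\le1/128$ and $256C_0c_0^2\le1/2$. Since $S/L\le8Gb$ and $\sqrt T\ge Gb^3$, we have $\varepsilon\le1/(16b)$, as required.

By the chain rule and Pinsker's inequality, the histories under two instances differing in one coordinate are within total variation $1/2$. Thus, for uniformly random hidden vectors, each of the $Gb$ guesses is wrong with probability at least $1/4$ in every round. The average regret is at least
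$$GbT\cdot\frac14\cdot\frac{\mu\varepsilon L}{2b}=\frac{c_0}8\,\mu GbS\sqrt T.\qquad∎$$

### A.5 Proof of Theorem 1

**Step I: smooth noise from a random capacity.** Put $S=\lfloor K/20\rfloor\ge4$. We reserve two arms.

- Arm $M-1$ has capacity 5, five pinned plays of weight 1, and rewards uniform on $[0,1]$.
- Arm $M$ is the outside arm. Its rewards equal 1. Its capacity is 1 plus the sum of five independent uniform variables on $\{0,\dots,S-1\}$.

Every play not otherwise used is pinned to arm $M$ with weight 1. In both cases below there are at least $5S$ such plays, which exhaust its capacity. Pinned plays on these two arms have cost 0, and unused arms have infinite costs.

For every feasible profile, the two arms together earn $1+SZ$, where $Z$ is a sum of five independent uniform variables on $[0,1]$. Let $\varphi$ be the density of $Z$. It is $C^3$, symmetric, unimodal and positive on $(0,5)$, and it equals $y^4/24$ on $[0,1]$. Hence $(|\varphi'|+|\varphi''|)^2\le C\varphi$ everywhere.

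For $0\le u\le s\le1$ we also have
$$\varphi(y-u)\le C\bigl(\varphi(y)+\varphi(y-s)\bigr).$$
For $y\le5/2$ or $y\ge7/2$ this follows from unimodality. Between these points, $\varphi(y)$ is bounded below by a positive constant.

Consequently, uniformly in $s\in[0,1]$,
$$\int\frac{\sup_{0\le u\le s}\bigl(|\varphi'(y-u)|+|\varphi''(y-u)|\bigr)^2}{\varphi(y)+\varphi(y-s)}\,dy\le C, \tag{4}$$
because the integrand is bounded and vanishes outside $[0,6]$.

**Step II: the case $M\le K+1$.** Use Section A.4 with $H=0$, test rewards identically 1, and
$$G=\min\{M-2,\ \lfloor S/4\rfloor,\ \lfloor\sqrt T\rfloor\},\qquad b=\min\{Q,\ \lfloor S/(4G)\rfloor,\ \lfloor(T/G^2)^{1/6}\rfloor\}.$$
Both numbers are at least 1, and the test arms use at most $S$ plays.

Given the other test capacities, subtract their contribution and the constant 1 from the total, and divide by $S$. The result has density $\kappa(y;\zeta)=\varphi(y-\zeta_1)$. Between $z_0$ and $z_b$, the coordinate $\zeta_1$ increases by at most $3bL/S\le1$. So (4) implies (3).

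Lemma 8 now gives $\mathrm{Reg}_T\ge cKGb\sqrt T$. Since $G\ge c\min\{M,\sqrt T\}$,
$$Gb\ge c\min\{GQ,\ K,\ G^{2/3}T^{1/6}\}\ge c\min\{MQ,\ K,\ M^{2/3}T^{1/6},\ \sqrt T\}.$$
This proves the bound, because $\Lambda\le2\min\{MQ,K\}$ in this case. The instances differ only in their capacity distributions.

**Step III: the case $M\ge K+2$.** Take $G=\lfloor K/2\rfloor$ plays of weight 1. Give each its own set of $A=\lfloor(M-2)/G\rfloor$ arms, with capacity 1 and cost 0. Note that $A\ge\max\{2,M/(2K)\}$.

The rewards on these arms are Bernoulli with mean $1/2$, except that one uniformly chosen arm in each set has mean $1/2+\Delta$. Set $\Delta=\min\{1/4,\ c_1S\sqrt{A/T}\}$ for a small constant $c_1$.

Fix one play and the good arms of all the others. Let $\mathbb E_j$ refer to its $j$-th arm being good, and $\mathbb E_0$ to none of its arms being good. Let $N_j$ count the rounds in which it uses arm $j$.

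The two laws of the feedback differ only in those rounds. There, given the rewards of the other $G-1$ plays, the shifted and rescaled total has density
$$\tfrac12\varphi(y)+\tfrac12\varphi(y-1/S)\quad\text{or}\quad(\tfrac12-\Delta)\varphi(y)+(\tfrac12+\Delta)\varphi(y-1/S).$$
By (4), the $\chi^2$ divergence between them is at most $C\Delta^2/S^2$.

The chain rule and the Pinsker and Jensen inequalities give
$$\frac1A\sum_j\mathbb E_jN_j\le\frac TA+T\sqrt{\frac{C\Delta^2T}{AS^2}}\le\frac{3T}4 .$$
Summing over the $G$ plays, the average regret is at least
$$G\Delta T/4\ge cK\min\{T,\sqrt{KMT}\}.$$

Finally, $\Lambda\le MQ$ in all cases. So $\Lambda\sqrt T$ is the smallest of the three terms when $T\ge M^2Q^6$. ∎

### A.6 Proof of Theorem 2

Use Section A.4 with
$$G=1,\qquad S=\lfloor K/6\rfloor,\qquad H=4S,\qquad b=\min\{Q,\ \lfloor S/4\rfloor,\ \lfloor T^{1/6}\rfloor\}.$$
Since $Q\le K$, we have $b\ge c\min\{Q,T^{1/6}\}$.

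The test arm uses at most $5S<K$ plays. The remaining plays have weight 1 and are pinned at cost 0 to the outside arm, which has capacity 1 and reward 1. Its feedback is therefore constant. Any further arms have infinite costs. For $d\ge z_0$ we have $\zeta(d)\in[4,5]^2$.

**Independent units.** Let the test rewards be $\mathcal N(\mu,1)$ with $\mu=1/\sqrt S$. Given $D=d$, the test total divided by $\sqrt S$ is normal with mean $\zeta_1(d)$ and variance $\zeta_2(d)$.

Uniformly on $[4,5]^2$, the density is at least $c\,e^{-y^2/8-C|y|}$. Its first two derivatives in $\zeta$ are at most $Ce^{-y^2/10+C|y|}$. Since $2/10>1/8$, condition (3) holds. Lemma 8 gives
$$\mathrm{Reg}_T\ge cb\sqrt{ST}.$$

**Shared draw.** Let the test reward be $\mathcal N(1,1)$. Given $D=d$, the test total divided by $S$ is normal with mean $\zeta_1(d)$ and variance $\zeta_1(d)^2\in[16,25]$.

The density is at least $c\,e^{-y^2/32-C|y|}$, and its first two derivatives are at most $Ce^{-y^2/50+C|y|}$. Since $2/50>1/32$, condition (3) holds again. Lemma 8 gives
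$$\mathrm{Reg}_T\ge cbS\sqrt T.\qquad∎$$

### A.7 Proof of Theorem 5

We use Proposition 5.1 of Lattimore et al. (2020). Consider $N$ actions with known features in $\mathbb R^p$ and 1-subgaussian noise. Suppose that their means lie in an interval of length 1 and are within $\eta$ of a linear function of the features. Then phased elimination has expected regret at most
$$C\bigl(\sqrt{pn\ln(nN)}+\eta n\sqrt p\,\ln n\bigr)$$
over $n$ rounds.

**Step I: one phase.** The observed utility of a trial has mean $V(a)$. Given the played profile and the capacities, its conditional mean lies in $[-K,K]$. The remaining reward noise is conditionally $K$-subgaussian in both variants of the model. After division by $2K$, the proposition therefore applies, with $\eta\le1/T$ by Lemma 4.

We have $\min\{MQ,K+M\}\cdot\min\{MQ,K\}\le2\Lambda^2$. Using the bounds on $p$ and $|\mathcal B|$, a phase of length $n\le T$ has expected regret at most $\Gamma\sqrt n$ against $\max_{\mathcal B}V$, where
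$$\Gamma=CK\Lambda\ell^{3/2}.$$

For an optimal $a^*\in\mathcal B$, concavity of $U$ and $\theta\ge3/4$ give
$$U^*-V(a^*)\le\tfrac14\bigl(U^*-U(a^0)\bigr).$$

**Step II: all phases.** Let $R_i$ be the expected regret of phase $i$, whose length is $t_i=2^{i-1}$. We may run the last phase to completion, since this only increases the regret.

The center of phase $i+1$ has expected gap $R_i/t_i$. Therefore
$$R_{i+1}\le\frac{t_{i+1}}4\cdot\frac{R_i}{t_i}+\Gamma\sqrt{t_{i+1}}=\frac{R_i}2+\Gamma\sqrt{t_{i+1}}.$$
Since $R_1\le2K$, summing gives
$$\sum_iR_i\le4K+2\Gamma\sum_i\sqrt{t_i}\le C\Gamma\sqrt T.\qquad∎$$

### A.8 Proof of Theorem 7

**Step I: clipping.** Given the profile and capacity, $Y_m-\mu_mg(D_m)$ is centered and $\sqrt K$-subgaussian. Thus
$$\mathbb P[Y_m\ne\tilde Y_m]\le2e^{-8\ell}.$$
By Cauchy–Schwarz, $\mathbb E|Y_m-\tilde Y_m|\le\sqrt{2K}\,e^{-4\ell}$.

The true and clipped environments therefore give identical observations in all rounds with probability at least $1-1/T$. Their expected utilities differ by at most $1/T$ for each profile. It suffices to analyze the clipped environment, at an additive cost $CK$.

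**Step II: one regression.** Consider a regression on a window $W$, and let $n=|W|$. By Lemma 6 it is exactly linear, and both its features and its parameter $P$ have norm at most $\sqrt n$. It receives at most one observation per round. The response lies in an interval of length 1, so its noise is conditionally $1/2$-subgaussian.

Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta$ and at all times up to $T$,
$$\|\hat P-P\|_\Sigma\le\tfrac12\sqrt{n\ln((1+nT)/\delta)}+\sqrt n .$$
Their Lemma 11 gives
$$\sum_t\min\{1,\|x_t\|^2_{\Sigma_{t-1}^{-1}}\}\le2n\ln(1+T).$$

There are $O(MK)$ regressions. By a union bound, the radii $\rho_W$ are valid for all of them with probability at least $1-1/T$. The failure event contributes $O(K)$ to the regret.

On the good event, each index is at least the mean of its slice and exceeds it by at most $2\rho_W\min\{1,\|x\|_{\Sigma^{-1}}\}$. If the regression is used $T_W$ times, Cauchy–Schwarz bounds the sum of these excesses by $C\ell\,|W|\sqrt{T_W}$.

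**Step III: all regressions.** The following sums run over all regressions of all arms. Windows of one length have total size $O(K)$ on each arm, so
$$\sum|W|\le CMK\ell .$$
In one round, the regressions used have total size at most $4\sum_{m,i}|J_i|\le16K$. Hence
$$\sum|W|\,T_W\le16KT .$$

By optimism, the regret on the good event is at most $h$ times the sum of the excesses of the played indices. This is at most
$$Ch\ell\sum|W|\sqrt{T_W}\le Ch\ell\sqrt{MK\ell}\,\sqrt{KT}\le CK^{3/2}\sqrt{MT}\,\ell^2.\qquad∎$$
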